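# The Price of History Independence in Adaptive Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive inference maintains the answer to an inference problem while the model changes. When the answer is a sample, the least expected number of entries that an update must rewrite is the Hamming–Wasserstein distance between the old and new distributions. The standard way to make a randomized computation adaptive is to fix its random bits and propagate changes, so that the output depends only on those bits and the current model. We prove that on trees this *history independence* can cost almost as much as resampling everything.

For every $\varepsilon>0$ and infinitely many $n$, we construct a tree-structured factor graph with $n$ binary variables and strictly positive factors whose arity depends only on $\varepsilon$. Each update changes $O(\log n)$ factors and moves the distribution by $O(\log n)$, yet every history-independent sampler rewrites $\Omega(n^{1-\varepsilon})$ entries per update on some sequence. The bound is unconditional and tolerates total variation error $1/2$. A sampler with memory handles the same updates exactly in $O(\log^2 n)$ time, and we nearly determine the trade-off between the two extremes on these models. For exact samplers, history independence loses a polynomial factor even on weakly coupled Ising stars.

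On the positive side, for affine constraints of bounded treewidth, we maintain an exact sample under single-factor updates with exactly the minimum expected number of changes, in logarithmic time per update and per change. Efficient near-optimal sampling for arbitrary factors remains open.

## 1. Introduction

Many applications of graphical models examine a long series of nearly identical models. A mutation study, for instance, alters a few factors at a time and asks how the inferred structure responds. Sümer, Acar, Ihler and Mettu (2011) showed that a balanced *cluster tree* makes this efficient on graphs of bounded treewidth. In particular, they update a maximum a posteriori (MAP) configuration in time roughly proportional to the number of entries that change.

When the MAP configuration is unique, that number is dictated by the problem. When we maintain a sample, it depends on the algorithm, which chooses how to couple the old sample with the new one. The natural goal is then time proportional to the *necessary* change, which is the cost of the best coupling.

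Cluster trees suggest a way to pursue this goal. Attach fixed random numbers to each cluster, sample from the root downward, and recompute only what an update affects. More generally, one can apply change propagation to any static sampler. All such methods are history independent: once the seed is fixed, the sample is a function of the current model. For independent variables this approach is within a factor of two of optimal.

In this paper we show that it fails on trees, whichever static sampler is used and however much computation is allowed. We build a family of models in which a series of small updates can return to the original model, while the small moves that follow those updates carry the sample to a distant configuration. A history-independent sampler must return to its original sample, so it has to jump somewhere. The main work is to force such jumps to be both large and frequent, using only a tree of constant-size factors.

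### 1.1 Related Work

Logarithmic-time updates for tree models are due to Delcher et al. (1995). Acar et al. (2004) developed change propagation as a general technique and connected it to history independence, a notion studied by Naor and Teague (2001). Buchbinder and Petrank (2006) showed that history independence is costly for heaps and queues in a comparison model. Our bounds count changes to the output, so they hold in every model of computation.

Feng, Vishnoi and Yin (2019) and Feng, He, Sun and Yin (2021) maintain samples using history, under weak-dependence conditions on the model. Their bounds are stated in terms of the size of the update rather than the best coupling.

A history-independent exact sampler is a simultaneous coupling of a family of distributions. Such couplings were studied by Kleinberg and Tardos (2002), Charikar (2002), Angel and Spinka (2019), and Li and Anantharam (2019), whose pairwise coupling ratio is our *stretch*. The closest lower bound is that of Khot and Naor (2006). They showed that the transportation metric on all distributions over $\{0,1\}^n$ needs distortion $\Omega(n)$ to embed in $L_1$, using Fourier analysis on the cosets of a good code. We use their Fourier idea. Their theorem concerns unrestricted distributions, whereas we obtain nearly the same exponent on trees, for approximate samplers, and with bounded memory.

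Our gadget is the pair of classical codes underlying a quantum code of Calderbank and Shor (1996) and Steane (1996), concatenated with itself. Secret sharing as a broadcast process on a tree appears in Mossel (2001). Section 4 uses Stein's method, with discrete derivatives in the manner of Chatterjee (2008). The stability of optimization algorithms under fixed randomness is a related subject (Varma and Yoshida, 2021).

### 1.2 Contributions

We say that an algorithm has *horizon* $T$ if it may remember the previous $T$ models. Our results are as follows.

* **Trees.** On the models of Section 3, a sampler with horizon $T$ and total variation error at most $1/2$ must rewrite $n^{1-\varepsilon}/(100(T+1))-1$ entries per update on average, although $O(\log n)$ suffice (Theorem 5). Each update changes $O(\log n)$ factors. With hard constraints and four-valued variables, single-factor updates give the same bound up to a logarithmic factor (Theorem 6).
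* **Weak interactions.** On Ising stars with $k$ leaves, every exact history-independent sampler is worse than the optimal coupling by a factor $\Omega(k^{1/8})$ on some pair of models. With four-valued variables, this extends to every graph containing a ball whose volume is at least $k^3$ times its radius plus one (Theorem 8).
* **Algorithms with memory.** On bounded-treewidth graphs we maintain the MAP configuration nearest to the previous one (Theorem 9). For affine constraints and single-factor updates, we maintain an exact sample with optimal expected change (Theorem 10). On the sequences of Theorem 5, the lower bound is tight up to a factor $O(n^{\varepsilon})$ and an additive $O(\log^2n)$ (Corollary 11).

Theorems 6 and 10 together give an exponential separation between change propagation and general dynamic algorithms on the same update sequences. We do not obtain an efficient near-optimal sampler for arbitrary factors.

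### 1.3 Outline

Section 2 gives definitions. Section 3 proves the lower bound on trees, and Section 4 treats weak interactions. Section 5 gives the algorithms with memory. Section 6 discusses what remains open.

## 2. Background

### 2.1 Models and Cluster Trees

A *model* $M$ assigns a nonnegative table to each factor of a fixed factor graph with $n$ variables, $O(n)$ factors and domain size $d$. We assume that the product of the tables is not identically zero. Its normalization is denoted by $\mu_M$, and its maximizers are the MAP configurations. An *update* replaces one or more tables. Arithmetic operations have unit cost.

A *cluster tree* is a binary tree whose leaves are the factors. We identify each node $C$ with the set of factors below it. Its boundary $\partial C$ consists of the variables that occur both inside and outside $C$. A variable is *eliminated* at the lowest node containing all of its factors, and $E(C)$ denotes the set eliminated at $C$.

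We use the following known fact. Given an elimination tree of width $w$, one can construct a cluster tree of depth $O(\log n)$ with $|\partial C\cup E(C)|\le 3(w+1)$ at every node (Bodlaender and Hagerup, 1998; Sümer et al., 2011, Section 3, after splitting clusters into binary merges).

### 2.2 Necessary Change and Memory

Let $\mathrm{Ham}$ denote Hamming distance and $|y|$ the number of nonzero entries of $y$. For distributions $\mu$ and $\nu$, define

$$W(\mu,\nu)=\min\{\mathbb E\,\mathrm{Ham}(X,Y):X\sim\mu,\ Y\sim\nu\}.$$

An adaptive algorithm receives models $M_0,M_1,\dots$ and stores configurations $X_0,X_1,\dots$ explicitly. Update $t$ therefore takes time $\Omega(\mathrm{Ham}(X_{t-1},X_t))$. The sequence of models is chosen independently of the algorithm's random seed. An *exact sampler* has $X_t\sim\mu_{M_t}$ for every $t$, so its expected change is at least $W(\mu_{M_{t-1}},\mu_{M_t})$.

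The algorithm is *history independent* if $X_t=\Phi(M_t,\omega)$ for some function $\Phi$ of the model and the seed $\omega$. A history-independent exact sampler has *stretch* $K$ on a family of models if all $M,M'$ in the family satisfy

$$\mathbb E\,\mathrm{Ham}\big(\Phi(M,\omega),\Phi(M',\omega)\big)\le K\,W(\mu_M,\mu_{M'}).$$

Stretch $2n$ is always possible. Indeed, all distributions on a finite set can be coupled so that each pair disagrees with probability at most twice its total variation distance (Kleinberg and Tardos, 2002; Angel and Spinka, 2019), and that distance is at most $W$.

The algorithm has *horizon* $T$ if $X_t$ is determined by $\omega$, $t$ and the models $M_j$ with $\max(0,t-T)\le j\le t$. History-independent algorithms have horizon zero.

## 3. A Nearly Linear Lower Bound on Trees

We construct a tree that hides a bit among its leaves. Changing the bit requires changing many leaves, and reading it by a parity also requires many leaves. The first property makes a jump expensive. The second makes random updates erase the bit quickly, which forces frequent jumps.

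### 3.1 A Constant-Size Gadget

All linear algebra in this section is over $\mathbb F_2$. A vector $u$ *represents* a linear functional $\pi$ on a subspace $C$ if $\langle u,y\rangle=\pi(y)$ for every $y\in C$.

**Lemma 1.** *For every sufficiently large odd $m$, there are a subspace $C\subseteq\mathbb F_2^m$ and a linear functional $\pi$ on $\mathbb F_2^m$, nonzero on $C$, such that:*

1. *every $y\in C$ with $\pi(y)=1$ has weight at least $m/10$;*
2. *every vector representing $\pi$ on $C$ has weight at least $m/10$.*

**Proof.** Write $m=2r+1$. Choose a uniformly random ordered basis $g_1,\dots,g_m$, with dual basis $g_1^*,\dots,g_m^*$. Set $C=\mathrm{span}(g_1,\dots,g_{r+1})$ and $\pi=\langle g^*_{r+1},\cdot\rangle$. The two sets in the statement are

$$g_{r+1}+\mathrm{span}(g_1,\dots,g_r)\quad\text{and}\quad g^*_{r+1}+\mathrm{span}(g^*_{r+2},\dots,g^*_m).$$

Each consists of $2^r$ linear combinations, and each combination is a uniformly random nonzero vector. At most $2^{0.47m}$ vectors have weight below $m/10$. The probability of failure is thus at most $2^{r+1}2^{0.47m}/(2^m-1)$, which tends to zero. ∎

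Given $0<\varepsilon<1$, fix such an $m$ with $m/10-2\ge m^{1-\varepsilon/2}$. Let $H$ be a matrix with kernel $C$, and put $C_b=\{y\in C:\pi(y)=b\}$.

### 3.2 The Models

Take the complete $m$-ary tree of height $h\ge1$, with a binary variable at each vertex. It has $L=m^h$ leaves and $n\le 2L$ variables. Write $x_{\mathrm{ch}(v)}$ for the values at the children of $v$. Each internal vertex $v$ has one factor, specified by a vector $\sigma_v$. The factor equals $1$ when

$$\pi(x_{\mathrm{ch}(v)})=x_v\quad\text{and}\quad Hx_{\mathrm{ch}(v)}=\sigma_v,\tag{1}$$

and equals $\lambda$ otherwise. We allow any fixed $\lambda$ with $0\le\lambda\le 2^{-m}/(2m^2)$. The factor graph is a tree, and all entries are positive when $\lambda>0$.

For a word $a\in\mathbb F_2^L$ on the leaves, let $\bar a$ be its extension to all vertices by the rule $\bar a_v=\pi(\bar a_{\mathrm{ch}(v)})$. Let $M(a)$ be the model with $\sigma_v(a)=H\bar a_{\mathrm{ch}(v)}$, and write $\mu_a$ for its distribution. Define

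$$\mathcal K=\{c:\sigma_v(c)=0\text{ for all }v\},\qquad \mathcal K_b=\{c\in\mathcal K:\bar c_{\mathrm{root}}=b\}.$$

The algorithm sees the tables of $M(a)$, but it does not see $a$.

**Lemma 2.** *The translation $x\mapsto x+\bar a$ carries $\mu_0$ to $\mu_a$. For $c\in\mathcal K$, the models $M(a+c)$ and $M(a)$ have identical tables. If $a$ and $a'$ differ in one coordinate, then their models differ in at most $h$ factors and $W(\mu_a,\mu_{a'})\le h+1$.*

**Proof.** By linearity, $x$ satisfies (1) at $v$ in $M(0)$ exactly when $x+\bar a$ satisfies it in $M(a)$. Linearity also gives the second claim. Changing one leaf changes $\bar a$ and $\sigma(a)$ only along the path from that leaf to the root. Translation by $\bar a+\bar a'$ is then the required coupling. ∎

### 3.3 Reading and Changing the Hidden Bit

Set

$$\Delta=(m/10-2)^h\ge L^{1-\varepsilon/2}.$$

**Lemma 3.** *Every vector that represents $c\mapsto\bar c_{\mathrm{root}}$ on $\mathcal K$ has weight at least $\Delta$.*

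**Proof.** We prove the stronger bound $(m/10)^h$ by induction on $h$. It is immediate for a single vertex. Let primes denote the corresponding sets at height $h-1$. Then

$$\mathcal K_b=\bigcup_{y\in C_b}\mathcal K'_{y_1}\times\dots\times\mathcal K'_{y_m}.$$

Split a representing vector into blocks $u_1,\dots,u_m$. Each $u_i$ is orthogonal to $\mathcal K'_0$, so its inner product with the coset $\mathcal K'_1$ is a constant $z_i$. The vector $z$ represents $\pi$ on $C$, and hence has at least $m/10$ ones. Whenever $z_i=1$, the block $u_i$ represents the root bit of its subtree. The induction hypothesis applies to each such block. ∎

We next construct a stable way to read the hidden bit, which also works when some constraints are violated.

**Lemma 4.** *There is a function $\varphi:\mathbb F_2^L\to[-1,1]$ such that:*

1. *$|\varphi(y)-\varphi(y')|\le 2\,\mathrm{Ham}(y,y')/\Delta$;*
2. *$\varphi(y+c)=(-1)^b\varphi(y)$ for $c\in\mathcal K_b$;*
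3. *$|\varphi|=1$ on $\mathcal K$, and $|\varphi(Y)|=1$ with probability at least $1-m^{-2}$ when $Y$ is the leaf word of a sample from $\mu_0$.*

**Proof.** We define sets $A_0,A_1$ of leaf words recursively. At height zero, $A_b=\{b\}$. At greater heights, a word belongs to $A_b$ if there is $y\in C_b$ such that its $i$th block belongs to $A'_{y_i}$ for all but at most one $i$. By induction, $\mathcal K_b\subseteq A_b$, and $A_b+c=A_{b+b'}$ for $c\in\mathcal K_{b'}$.

Witnesses $y\in C_0$ and $y'\in C_1$ differ in at least $m/10$ positions. At most two of these positions are exceptional. Induction therefore gives $\mathrm{Ham}(A_0,A_1)\ge\Delta$. Put

$$\varphi(y)=\frac{\min\{\mathrm{Ham}(y,A_1),\Delta\}-\min\{\mathrm{Ham}(y,A_0),\Delta\}}{\Delta}.$$

Properties 1 and 2 follow, and $|\varphi|=1$ on $A_0\cup A_1$.

It remains to bound the probability of missing this union. Since $|C_0|=|C_1|$, the sum of a factor over its children's values does not depend on $x_v$. Thus $\mu_0$ can be generated from the root downward. Given $x_v=b$, the children's word lies outside $C_b$ with probability at most $\lambda2^m\le1/(2m^2)$, and the subtrees are independent given that word.

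Let $p_j$ be the larger, over $b$, of the probabilities that a subtree of height $j$ with root value $b$ has its leaf word outside $A_b$. Then $p_0=0$ and

$$p_j\le\frac1{2m^2}+\binom m2p_{j-1}^2.$$

Hence $p_j\le m^{-2}$ for all $j$. ∎

### 3.4 Random Updates

We choose $a_0$ uniformly from $\mathbb F_2^L$. To obtain $a_t$ from $a_{t-1}$, we pick a uniformly random leaf and add a fair random bit to it. The algorithm receives $M_t=M(a_t)$. We call any possible outcome of this process a *leaf sequence*. By Lemma 2, every update in a leaf sequence changes at most $h$ factors and has necessary change at most $h+1=O(\log n)$.

We call an algorithm *valid* if it meets either of the following conditions for every input sequence and every $t$:

* the law of $X_t$ is within total variation distance $1/2$ of $\mu_{M_t}$;
* $X_t$ is a MAP configuration of $M_t$ with probability at least $1/2$.

**Theorem 5.** *For every valid algorithm with horizon $T$ on the models of Section 3.2, there are arbitrarily long leaf sequences on which the expected number of changed entries, averaged over the updates, is at least*

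$$\frac{n^{1-\varepsilon}}{100\,(T+1)}-1.$$

**Proof.** Let $Y_t$ be the leaf word of $X_t$, and define $f_t=\varphi(Y_t+a_t)$. The MAP configurations of $M(0)$ satisfy (1) everywhere, so their leaf words lie in $\mathcal K$. Lemmas 2 and 4 show that either validity condition gives

$$\mathbb E f_t^2\ge\tfrac12-m^{-2}\ge\tfrac14.\tag{2}$$

Let $s=\lceil3L/\Delta\rceil$ and $\tau=s+T$. We show that $f_j$ and $f_{j+\tau}$ are almost uncorrelated, for any $j\ge0$.

Fix the seed. By the horizon assumption, $f_{j+\tau}$ is determined by $a_{j+s}$ and the next $T$ increments. Define

$$g(a)=\mathbb E[f_{j+\tau}\mid a_{j+s}=a].$$

Suppose we add $c\in\mathcal K_b$ to $a_{j+s}$ and keep those increments fixed. All models within the horizon stay the same, and so does $Y_{j+\tau}$. The argument of $\varphi$ is therefore shifted by $c$, which gives

$$g(a+c)=(-1)^bg(a).$$

Expand $g$ in the characters $\chi_u(a)=(-1)^{\langle u,a\rangle}$. The last identity shows that $\hat g(u)\ne0$ only if $u$ represents the root bit on $\mathcal K$. By Lemma 3, every such $u$ has $|u|\ge\Delta$.

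The transition operator $P$ of the update process satisfies $P\chi_u=(1-|u|/L)\chi_u$. With norms taken under the uniform distribution, we obtain

$$\|P^sg\|_2\le(1-\Delta/L)^s\|g\|_2\le e^{-3}.$$

Now $f_j$ is determined by $a_0,\dots,a_j$, and the conditional expectation of $f_{j+\tau}$ given these words is $(P^sg)(a_j)$. Since $a_j$ is uniform and $|f_j|\le1$, we have $\mathbb Ef_jf_{j+\tau}\le e^{-3}<1/16$. This remains true after averaging over the seed.

Combining this with (2) gives $\mathbb E(f_j-f_{j+\tau})^2\ge3/8$. The difference has absolute value at most two, so $\mathbb E|f_j-f_{j+\tau}|\ge3/16$. On the other hand, Lemma 4 gives

$$|f_j-f_{j+\tau}|\le\frac2\Delta\Big(\tau+\sum_{t=j+1}^{j+\tau}\mathrm{Ham}(X_{t-1},X_t)\Big).$$

Since $\tau\le4(T+1)L/\Delta$, the expected average change over this block of updates is at least

$$\frac{3\Delta}{32\tau}-1\ \ge\ \frac{3\Delta^2}{128\,L(T+1)}-1\ \ge\ \frac{n^{1-\varepsilon}}{100\,(T+1)}-1.$$

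We may average over any number of consecutive blocks. Some fixed leaf sequence attains at least the resulting expectation. ∎

For MAP configurations, ties alone can make history independence expensive when the set of optima changes abruptly. Theorem 5 shows that the cost persists when each update translates the entire set of optima by only $O(\log n)$ entries.

### 3.5 Single-Factor Updates

Applying the changes of a batch one at a time could move the distribution a long way at intermediate steps. We avoid this by preparing the changes behind a switch.

**Theorem 6.** *For every $0<\varepsilon<1$ and infinitely many $n$, there is a tree-structured factor graph with $n$ variables over $\mathbb F_2^2$, and arity depending only on $\varepsilon$, with the following property. For every valid algorithm with horizon $T$, there are arbitrarily long sequences of single-factor updates such that:*

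1. *every factor is always the indicator of a system of affine equations;*
2. *every update has necessary change $O(\log n)$;*
3. *the expected average change is at least $\big(n^{1-\varepsilon}/(100(T+1))-1\big)/(3h+2)$, where $h=O(\log n)$.*

**Proof.** Take $\lambda=0$ and give each vertex a second bit $s_v$. A unary factor fixes $s_{\mathrm{root}}$. The factor at an internal vertex $v$ now has parameters $(\sigma_v,\delta_v,\alpha_v)$ and imposes

$$\pi(x_{\mathrm{ch}(v)})=x_v,\qquad Hx_{\mathrm{ch}(v)}=\sigma_v+s_v\delta_v,\qquad s_{\mathrm{ch}(v)}=s_v\alpha_v.$$

We represent $M(a)$ by setting $\sigma=\sigma(a)$, $\delta=0$, $\alpha=0$ and $s_{\mathrm{root}}=0$. Consider a step from $a$ to $a'$ in a leaf sequence, and the path from the root to the chosen leaf. We perform the following updates.

1. At each internal vertex of the path, set $\delta_v=\sigma_v(a+a')$ and let $\alpha_v$ indicate the child on the path.
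2. Fix $s_{\mathrm{root}}=1$.
3. At each internal vertex of the path, replace $(\sigma_v,\delta_v)$ by $(\sigma_v+\delta_v,0)$.
4. Fix $s_{\mathrm{root}}=0$.
5. Reset each $\alpha_v$ on the path to zero.

These are $3h+2$ single-factor updates, and they end at the representation of $M(a')$. During steps 1 and 5 all switch bits are zero, so the distribution does not change. During step 3 the switch bits on the path equal one, so again it does not change. Steps 2 and 4 each translate the distribution by a vector supported on the path.

At the end of batch $t$, the output is determined by the seed, $t$, the model $M(a_{t-T})$, and the last $T$ choices of leaf and bit. This is the only use of the horizon in the proof of Theorem 5. That proof therefore applies to the $x$-bits of the outputs at the ends of batches. The triangle inequality converts its bound per batch into the stated bound per update. ∎

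## 4. Weak Interactions

The preceding construction uses carefully chosen parity constraints. We now show that polynomial stretch also arises in the simplest latent-variable model.

Consider a star with a center $c$ and leaves $x_1,\dots,x_k$, all taking values $\pm1$. Let $\gamma=Bk^{-1/8}$, where $B$ is an absolute constant chosen below, and put $\eta=\gamma/\sqrt k$. For $a\in\{\pm1\}^k$, define the zero-field Ising model

$$\nu_a(c,x)=2^{-k-1}\prod_{j=1}^k(1+\eta\,a_j\,c\,x_j).$$

Let $\nu_0$ be the uniform distribution. Changing one sign $a_j$ has necessary change at most $\eta$, because we can keep $c$ and all other leaves fixed.

Moving from $\nu_a$ to $\nu_0$ is cheap if we are willing to resample the center. The density of the leaf marginal, relative to the uniform distribution, has second moment

$$\tfrac12\big((1+\eta^2)^k+(1-\eta^2)^k\big)\le\cosh\gamma^2\le e^{\gamma^4/2}.$$

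Its relative entropy is therefore at most $\gamma^4/2$. Marton's inequality (1986) states that $W(P,Q)\le\sqrt{k\,\mathrm{KL}(P\|Q)/2}$ for a product distribution $Q$ on $k$ coordinates. For large $k$, it gives

$$W(\nu_a,\nu_0)\le1+\tfrac12\gamma^2\sqrt k\le\gamma^2\sqrt k.$$

No history-independent sampler handles both kinds of change well. Informally, a sampler that is stable under sign changes must behave as though it drew the center first. It then pays about $\gamma\sqrt k$ to reach $\nu_0$.

**Lemma 7.** *For a suitable $B$ and all large $k$, the following holds. Let $X^a$, for $a\in\{\pm1\}^k$, and $X^0$ be jointly distributed, with the leaf marginals of $\nu_a$ and $\nu_0$. Suppose that*

$$\mathbb E\,\mathrm{Ham}(X^a,X^{a'})\le K\eta\quad\text{and}\quad\mathbb E\,\mathrm{Ham}(X^a,X^0)\le K\gamma^2\sqrt k\tag{3}$$

*whenever $a,a'$ differ in one sign. Then $K\ge1/(6\gamma)$.*

**Proof.** We may assume $K\gamma\le1$, so that $K\eta\le k^{-1/2}$. Choose $a$ uniformly and independently of the family, and write $X=X^a$. For a function $u$ of $a$, let $u^{j\pm}$ be its value with $a_j$ set to $\pm1$, and let $\partial_ju=(u^{j+}-u^{j-})/2$. Put $\bar X_j=(X_j^{j+}+X_j^{j-})/2$, so that $X_j=\bar X_j+a_j\partial_jX_j$. Define

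$$Z=k^{-1/2}\sum_ja_j\bar X_j,\qquad\theta=k^{-1/2}\sum_j\partial_jX_j,\qquad S=Z+\theta=k^{-1/2}\sum_ja_jX_j.$$

*Step 1: $Z$ behaves like a Gaussian independent of $\theta$.* For $s,t\in[0,2]$, let $\Psi=e^{\mathrm i(sZ+t\theta)}$. Changing $a_j$ from $-1$ to $+1$ changes $sZ+t\theta$ by $2s\bar X_j/\sqrt k+r_j$, where $r_j$ collects the terms with indices $l\ne j$.

Each of $\bar X_l$ and $\partial_lX_l$ changes in expected absolute value by at most $\mathbb E|X_l^{j+}-X_l^{j-}|$. By (3), these quantities sum to at most $2K\eta$. Hence $\mathbb E|r_j|\le8K\eta/\sqrt k$. Taylor's theorem gives

$$\big|\partial_j\Psi-\mathrm is\,k^{-1/2}\bar X_j\Psi\big|\le|r_j|/2+4/k.$$

Since $\bar X_j$ does not depend on $a_j$, we have $\mathbb E[Z\Psi]=k^{-1/2}\sum_j\mathbb E[\bar X_j\partial_j\Psi]$. Also $\bar X_j^2=1-|\partial_jX_j|$ and $\mathbb E|\partial_jX_j|\le K\eta$. Together these give

$$\big|\mathbb E[Z\Psi]-\mathrm is\,\mathbb E\Psi\big|\le6K\eta+4k^{-1/2}\le10k^{-1/2}.$$

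For fixed $t$, the function $F(s)=\mathbb E\Psi$ thus satisfies $|F'(s)+sF(s)|\le10k^{-1/2}$. Integrating from $0$ to $t$ with the factor $e^{s^2/2}$, we obtain

$$\big|\mathbb Ee^{\mathrm itS}-e^{-t^2/2}\,\mathbb Ee^{\mathrm it\theta}\big|\le20k^{-1/2}.\tag{4}$$

*Step 2: $\theta$ has size about $\gamma$.* Under $\nu_a$ and given $c$, the variables $a_jx_j$ are independent with mean $\eta c$. Therefore

$$\mathbb Ee^{\mathrm itS}=\mathbb E_c\Big(\cos\tfrac t{\sqrt k}+\mathrm i\eta c\sin\tfrac t{\sqrt k}\Big)^k=e^{-t^2/2}\cos(\gamma t)+O(1/k),$$

uniformly for $\gamma\le1$. By (4), there is an absolute constant $C_1$ such that $|\mathbb E\cos(t\theta)-\cos(t\gamma)|\le C_1k^{-1/2}$ for $t=1,2$. We choose $B^4=10C_1$, which makes this error at most $\gamma^4/10$.

Let $U=1-\cos\theta$, so that $U^2=\frac32-2\cos\theta+\frac12\cos2\theta$. Then

$$\mathbb EU\ge1-\cos\gamma-\frac{\gamma^4}{10}\ge\frac{\gamma^2}3,\qquad\mathbb EU^2\le(1-\cos\gamma)^2+\frac{\gamma^4}4\le\frac{\gamma^4}2.$$

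Using $|\theta|\ge\sqrt{2U}$ and Hölder's inequality, we find

$$\mathbb E|\theta|\ge\sqrt2\,\frac{(\mathbb EU)^{3/2}}{(\mathbb EU^2)^{1/2}}\ge\frac\gamma3.$$

*Step 3: comparison with $X^0$.* If $X_j^{j+}\ne X_j^{j-}$, then one of them differs from $X_j^0$. Hence $\mathbb E|\partial_jX_j|\le2\Pr[X_j\ne X^0_j]$, and (3) gives $\mathbb E|\theta|\le2K\gamma^2$. Combining this with Step 2 proves the lemma. ∎

**Theorem 8.** *Every exact history-independent sampler has stretch $\Omega(k^{1/8})$ on the zero-field Ising models of a star with $k$ leaves. The same bound holds for four-valued pairwise models, with hard constraints allowed, on any graph containing a rooted tree with at least $k^3R$ vertices whose root paths have at most $R$ vertices.*

**Proof.** The first claim follows from Lemma 7 and the two bounds on $W$ preceding it.

For the second claim, if some vertex of the tree has $k$ children, we use that star and fix all other variables. Otherwise, put $N=kR$. Repeatedly remove a lowest subtree having at least $N$ vertices. Each removed subtree has at most $kN$ vertices, so we obtain $k$ disjoint pieces. Trim each piece to a connected set of exactly $N$ vertices containing its top vertex. Let $Q$ be the union of the root paths of these top vertices, so that $|Q|\le N$.

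Give every vertex two bits. Constrain the first bits to share a value $c$ on $Q$, and the second bits to share a value $x_j$ on piece $j$. Fix all remaining bits. Place the factor $1+\eta a_jcx_j$ at the top vertex of piece $j$. Both upper bounds on $W$ increase by a factor of at most $N$, while each disagreement in an $x_j$ changes $N$ entries. Stretch $K$ therefore implies (3), and Lemma 7 applies. ∎

## 5. Updates with Memory

We now give algorithms that consult the stored configuration. Throughout, we are given an elimination tree of width $w$, and preprocessing takes $d^{O(w)}n$ time.

### 5.1 Maintaining the Nearest MAP Configuration

We add a tie-breaking rule to the max-product cluster tree. Let $r$ be a reference configuration, and define the *energy* of a factor entry to be its negative logarithm.

For a cluster $C$ and an assignment $z$ to $\partial C$, consider all assignments to the variables eliminated at or below $C$. We store the lexicographic minimum $\Lambda_C(z)$ of the pair

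$$(\text{total energy of the factors in }C,\ \text{number of these variables that differ from }r).$$

All pairs with infinite energy are treated as equal.

**Theorem 9.** *We can replace a factor, or an entry of $r$, in $d^{O(w)}\log n$ time. If $\ell$ is the distance from $r$ to the set of MAP configurations, we can read $\ell$ in constant time and list the changes leading to a nearest one in $d^{O(w)}(1+\ell)\log n$ time. Consequently, after $b\ge1$ factors change, we can update a stored MAP configuration with the fewest possible changes $\ell$ in $d^{O(w)}(b+\ell)\log n$ time.*

**Proof.** To compute $\Lambda_C(z)$, we minimize over assignments to $E(C)$. The quantity minimized is the sum of the children's entries, or the factor's energy at a leaf, plus the pair $(0,\text{number of disagreements with }r\text{ on }E(C))$. A whole table takes $d^{O(w)}$ time. A factor or an entry of $r$ affects only the tables on one path to the root, and the second component at the root is $\ell$.

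To list the changes, we descend from the root using minimizing assignments. We stop at any cluster whose second component is zero, since $r$ is optimal there. Every cluster that we expand is an ancestor of a node at which a changed variable is eliminated. There are $O(\ell\log n)$ such clusters.

For the last claim, let $r$ be the stored configuration, and write the listed changes into it after each update. ∎

### 5.2 Maintaining an Optimally Coupled Sample

Suppose that the domain is a finite abelian group. We call a model *affine* if each factor is the indicator of a coset of a subgroup of the assignments to its arguments. This class includes systems of linear equations and the models of Theorem 6.

Consider an update to one factor with argument set $S$, which changes the distribution from $\mu$ to $\nu$. Let $\mathcal N$ be the group of solutions to the homogeneous versions of all the other constraints. For an assignment $e$ to $S$, let $y(e)$ be a minimum-weight element of $\mathcal N$ that restricts to $e$. We choose it without reference to the sample. Write $\kappa(e)=|y(e)|$, with $\kappa(e)=\infty$ if there is no such element.

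Given the current sample $X$, we proceed as follows.

1. Compute a coupling $\Pi$ of the marginals $\mu_S$ and $\nu_S$ that minimizes $\mathbb E\,\kappa(z'-z)$.
2. Draw $z'$ from $\Pi$ conditional on $z=X_S$.
3. Replace $X$ by $X+y(z'-X_S)$.

**Theorem 10.** *On satisfiable affine models, this procedure maintains an exact sample under single-factor updates. The number $\ell$ of changed entries satisfies $\mathbb E\ell=W(\mu,\nu)$, and the update takes $d^{O(w)}(1+\ell)\log n$ time.*

**Proof.** Let $(X',Y')$ be any coupling of $\mu$ and $\nu$. Both configurations satisfy the unchanged constraints, so $Y'-X'\in\mathcal N$. Hence $\mathrm{Ham}(X',Y')\ge\kappa(Y'_S-X'_S)$. The cost of $\Pi$ is therefore finite and at most $W(\mu,\nu)$.

Let $\mathcal N_0$ consist of the elements of $\mathcal N$ that vanish on $S$. Given $(z,z')$, the sample $X$ is uniform on a coset of $\mathcal N_0$. Translation by $y(z'-z)$ maps this coset onto the set of solutions of the new model that restrict to $z'$. Since $z'\sim\nu_S$, the output has law $\nu$. Its expected change equals the cost of $\Pi$, which must then be exactly $W(\mu,\nu)$.

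For the running time, we keep two copies of the structure of Theorem 9. One stores the model, and the other stores its homogeneous version with $r=0$. In each copy we temporarily replace the updated factor by the indicator of each assignment to $S$ in turn. There are at most $d^{w+1}$ such assignments.

The first copy tells us which assignments extend to solutions of the other constraints. All nonempty fibers have size $|\mathcal N_0|$, so this determines $\mu_S$ and $\nu_S$. The second copy gives every $\kappa(e)$ and lists the required vector $y(e)$. Finally, $\Pi$ is the solution of a transportation problem of size $d^{O(w)}$. ∎

### 5.3 Matching the Lower Bound

For fixed $\varepsilon$, Theorem 10 processes each update of Theorem 6 in $O(\log^2n)$ expected time. We obtain the same running time for the strictly positive models of Theorem 5.

**Corollary 11.** *Fix $\varepsilon$. On leaf sequences, an exact sample can be maintained with $O(\log n)$ changes and $O(\log^2n)$ time per update. For every $T$, there is also an exact sampler with horizon $T$ and amortized update time $O(\log^2n+n/(T+1))$.*

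**Proof.** Suppose an update changes $\sigma$ to $\sigma'$. Translation by any solution $y$ of

$$\pi(y_{\mathrm{ch}(v)})=y_v,\qquad Hy_{\mathrm{ch}(v)}=\sigma_v+\sigma'_v\qquad\text{for all internal }v$$

carries the old distribution to the new one. By the proof of Lemma 2, some solution has weight at most $h+1$.

We keep the structure of Theorem 9 for the homogeneous system, with $r=0$. We temporarily insert the at most $h$ nonzero right-hand sides, list a lightest solution, and add it to the sample. This takes $O(h\log n)$ time. The solution does not depend on the sample, so the result is exact.

For the second claim, we additionally resample from scratch at every multiple of $T+1$, using a fresh part of the seed. Each restart takes $O(n)$ time, and the output depends only on the seed, the time and the models since the last restart. ∎

## 6. Conclusion

Cluster trees update a configuration in time proportional to the number of entries that change. For samples, we have shown that keeping this number close to the minimum requires memory. On some trees of bounded arity, any sampler that forgets the past does almost as much work as sampling from scratch, while a sampler with memory needs only polylogarithmic time. A polynomial loss in stretch remains even for weakly coupled Ising stars.

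The main open problem is to extend Theorem 10 to arbitrary factors of bounded treewidth, even with a polylogarithmic loss. An optimal coupling always exists, but we do not know how to compute one efficiently. Theorem 5 restricts the form of any solution: for every $\varepsilon>0$, its output must, on some trees, depend on models more than $n^{1-\varepsilon}$ updates old. It would also be interesting to determine the best stretch exponent at each fixed treewidth.
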